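\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\mt}{mt}

\title{Identification of traction and memory in a viscoelastic string under variable traction, driven by an unknown noncritical source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A viscoelastic string under a time dependent traction $P(t)$ is excited by a force $b(\xi)\sigma(t)$, and its slope is measured at one end. The map from the signal $\sigma$ to the measurement is known to determine $b$ when the string and the traction are given. We ask what it determines when they are unknown too. We assume that $P$ is Lipschitz and lies between two positive constants, that the memory kernel is locally absolutely continuous with Laplace transformable derivative, and that the map is known on the whole time axis. Let $b\neq0$ be \emph{noncritical}: its Fourier coefficients satisfy $\limsup n^2|b_n|\in\{0,+\infty\}$, as happens for characteristic functions and for $H^2$ functions. Then the map determines $P$ up to a constant factor. If $P$ is not constant, it also determines the entire memory kernel, and it determines $b$ once the density and one value of $P$ are given. Neither the restriction on $b$ nor the nonconstancy of $P$ can be dropped. In particular, a periodic traction can be invisible when the density copies its profile and the source has a corner.
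\end{abstract}

\noindent\textbf{Keywords:} viscoelasticity, variable traction, simultaneous identification, commuting Volterra operators

\section{Introduction}

A viscoelastic string whose horizontal traction is changed by an external mechanism is described by
\begin{equation}\label{eq:string}
w_{tt}=P(t)\,(c(\xi)w_\xi)_\xi+\int_{-\infty}^t M(t-s)P(s)\,(c(\xi)w_\xi)_\xi(s)\dd s+b(\xi)\sigma(t),
\end{equation}
with $\xi\in(0,\pi)$, $t\in\R$ and $w(0,t)=w(\pi,t)=0$. Here $P$ is the traction, $M$ is the memory kernel, $c$ accounts for the density and $b$ is the source. The signal $\sigma$ can start at any instant, and until then the string is at rest. We observe
\[
\eta(t)=w_\xi(0,t)
\]
and we call \emph{response} the map $C_0^\infty(\R)\ni\sigma\mapsto\eta$.

Pandolfi~\cite{P13} showed how to recover $b$ from the map $\sigma\mapsto\eta$ when $P$, $M$ and $c$ are known. In that problem a variable traction is a difficulty to be overcome. Our question is whether it can be a source of information: \emph{if $P$, $M$, $c$ and $b$ are all unknown, what does the response determine?}

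Under a constant traction the response is a convolution, and the effects of $M$ and of $b$ on its kernel cannot in general be told apart (Remark~\ref{rem:constant}). We shall see that any variation of the traction, however small or brief, separates them, provided that the source is not of a special type. Let $b_n$ be the coefficients of $b$ with respect to the normal modes. We say that $b$ is \emph{critical} when
\begin{equation}\label{eq:critical}
0<\limsup_{n\to\infty}n^2|b_n|<+\infty .
\end{equation}
A critical source belongs to $H^1_0(0,\pi)$ but not to $H^2(0,\pi)$; the typical example is a tent function. So no characteristic function and no $H^2$ function is critical.

Under the regularity and growth assumptions of Section~\ref{sec:prelim}, the main result (Theorem~\ref{thm:main}) is as follows. \emph{If $b\neq0$ is not critical, the response determines $P$ up to a constant factor. If moreover $P$ is not constant, it determines $M$ on $[0,+\infty)$, the amplitudes of the excited modes and, up to the reciprocal factor, their eigenvalues.} The support of $b$ may be far from the observed end, and no analyticity is assumed.

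Section~\ref{sec:prelim} contains the preliminaries and Section~\ref{sec:ident} the proof of the main result. Section~\ref{sec:examples} shows that its two restrictions are needed. Section~\ref{sec:other} treats three related experiments: excitation from the boundary, one universal signal for almost periodic tractions, and one arbitrary signal when only $b$ is unknown. Two lemmas are proved in the Appendix.

\subsection{Further references}

For known, time independent coefficients a single signal identifies the source. This follows from controllability~\cite{Y} or, for arbitrary nonzero signals, from Titchmarsh's convolution theorem~\cite{KLY}. Carleman estimates~\cite{IY,SU} allow more general equations, but require a source which is nondegenerate at the initial time. The method of~\cite{P13} for variable traction uses infinitely many signals.

Under constant traction, the memory kernel is identified from two known excitations in~\cite{AP,P15}, and a spatial coefficient is identified in~\cite{P17} when the kernel is known. Among the recent results on simultaneous identification, \cite{CHS} recovers a sound speed and the time derivatives at $t=0$ of a space dependent kernel from a source-to-solution map. The papers~\cite{KU,QFYZ} recover time dependent coefficients in equations with fractional or Kelvin--Voigt damping. These are multidimensional results in which the excitations are known. An unknown medium together with an unknown initial state is studied in~\cite{F}, for time independent equations without memory. We know of no earlier result in which a time dependent principal coefficient and a memory kernel are recovered when the source too is unknown.

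Our proof reduces the problem to the commutation of two Volterra operators, a subject which goes back to~\cite{VP}. The idea of studying a commutant through the curve $H(\kappa)=H(k)$ comes from the theory of analytic Toeplitz operators~\cite{Co,Th}. Those results do not apply directly, since our symbol $H$ is in general unbounded and our operators are not convolutions. The Phragm\'en--Lindel\"of arguments are in the spirit of~\cite{Be}.

\section{Assumptions and preliminaries}\label{sec:prelim}

By a \emph{system} we mean a quadruple $(P,M,c,b)$ of real functions such that:
\begin{enumerate}
\item $P$ is Lipschitz on $\R$ and $0<\inf P\le\sup P<+\infty$;
\item $M$ is locally absolutely continuous on $[0,+\infty)$ and $e^{-\omega t}M'\in L^1(0,+\infty)$ for some $\omega$;
\item $c\in C^1[0,\pi]$ is strictly positive and $b\in L^2(0,\pi)$.
\end{enumerate}
A \emph{signal} is a locally Lipschitz function on $\R$ which vanishes near $-\infty$. We put
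\[
r=\sqrt P,\qquad r_0=\inf r,\qquad r_1=\sup r,\qquad L(t)=\int_0^t r(s)\dd s .
\]
The letter $C$ denotes constants which may change at each occurrence, and $\asymp$ denotes two-sided bounds.

Let $A\phi=(c\phi')'$, with domain $H^2\cap H^1_0(0,\pi)$. Let $-\lambda_n^2$ be its eigenvalues, $0<\lambda_1<\lambda_2<\cdots$, and $\phi_n$ real normalized eigenfunctions. We use the classical estimates
\[
\lambda_n\asymp n,\qquad \inf_n(\lambda_{n+1}-\lambda_n)>0,\qquad |\phi_n'(0)|\asymp n .
\]
With $b_n=\int_0^\pi b\phi_n\dd\xi$ and $a_n=b_n\phi_n'(0)$, they give
\begin{equation}\label{eq:an}
\sum_n\frac{|a_n|}{\lambda_n^2}<+\infty,\qquad \lambda_n|a_n|\asymp n^2|b_n| .
\end{equation}

\subsection{Functions of bounded type}

Let $h\not\equiv0$ be holomorphic in a neighborhood of a half plane $\re\kappa\ge\gamma>0$. It is of \emph{bounded type} when, in the open half plane, it is a quotient of bounded holomorphic functions. Polynomially bounded functions are examples. The \emph{mean type} is
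\[
\mt(h)=\limsup_{x\to+\infty}x^{-1}\log|h(x)| .
\]
We recall three consequences of Nevanlinna's factorization for such functions~\cite[Ch.~1]{dB}. The mean type is finite; $\mt(h_1h_2)=\mt(h_1)+\mt(h_2)$; and if $|h|\le C$ on the line $\re\kappa=\gamma$, then
\begin{equation}\label{eq:PL}
|h(\kappa)|\le Ce^{\mt(h)(\re\kappa-\gamma)},\qquad \re\kappa\ge\gamma .
\end{equation}

\begin{Lemma}\label{lem:liouville}
Let $f$ be even, entire and bounded for $|\re\kappa|\le\gamma$. Let $g$ be holomorphic in a neighborhood of $\re\kappa\ge\gamma$, with $\mt(g)=0$. If $g$ and $fg$ are polynomially bounded in this half plane, then $f$ is constant.
\end{Lemma}
\begin{proof}
If $f\not\equiv0$, then $f=(fg)/g$ is of bounded type and $\mt(f)=\mt(fg)\le0$. By~\eqref{eq:PL} and evenness, $f$ is bounded in the plane.
\end{proof}

\subsection{Representation of the solution}

For $\omega\ge1$, let $E_\omega$ be the space of the measurable, locally bounded, complex functions on $\R$ such that $u(t)=o(e^{\omega t})$ as $t\to-\infty$. Its seminorms are
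\[
\|u\|_T=\operatorname*{ess\,sup}_{t\le T}e^{\omega(T-t)}|u(t)|,\qquad T\in\R .
\]
A linear operator $B$ in $E_\omega$ is called \emph{tame} if $\|Bu\|_T\le C\|u\|_T$ with $C$ independent of $T$. Delays and multiplications by bounded functions are tame. So is the convolution $(F*u)(t)=\int_0^\infty F(s)u(t-s)\dd s$, with $C=\int_0^\infty e^{-\omega s}|F(s)|\dd s$ when this is finite. We write $Ju=1*u$.

Let $\Gamma$ be the resolvent kernel of $M$, so that $(I+M*)^{-1}=I+\Gamma*$. For large $\omega$ the functions $M,M',\Gamma,\Gamma'$ are integrable against $e^{-\omega t}$. We fix a large $\omega$, as specified in the Appendix, and we use the same $\omega$ for both systems when two are compared. We put $E=E_\omega$, $E^j=J^jE$ and
\[
K=J^2(I+M*),\qquad Vu=K(Pu).
\]
The operators $K$ and $V$ are tame and injective. Since $P$ and $1/P$ are bounded and Lipschitz, $V$ maps $E^1$ onto $E^3$, and
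\begin{equation}\label{eq:V}
\|(Vu)'\|_T\le C\|u\|_T\quad(u\in E),\qquad \|(Vu)'''\|_T\asymp\|u'\|_T\quad(u\in E^1).
\end{equation}
The modes of the string solve the following equation, with $k=i\lambda_n$:
\begin{equation}\label{eq:mode}
y-k^2Vy=u .
\end{equation}

\begin{Lemma}\label{lem:G}
Let $\omega'\ge\omega$, $u\in JE_{\omega'}$ and $r_1|\re k|\le\omega'-\omega$. Then~\eqref{eq:mode} has a unique solution $G_ku\in E_{\omega'}$. In the seminorms of $E_{\omega'}$ we have $\|G_ku\|_T\le C\|u'\|_T$, with $C$ independent of $k$ and $T$. When $\omega'>\omega$, the function $k\mapsto G_ku$ is even and holomorphic in the open strip, and $G_ku=u+k^2Vu+O(k^4)$ near $0$.
\end{Lemma}

See the Appendix for the proof. If $u\in E^1$ vanishes for $t\le t_0$, every $\omega'$ can be used. Then $G_ku$ vanishes for $t\le t_0$, is entire in $k$, and $\|G_ku\|_T$ is bounded on every vertical strip.

For $u\in E^3$, $g=V^{-1}u$ and $\lambda>0$ we have $G_{i\lambda}u=\lambda^{-2}(g-G_{i\lambda}g)$. Hence
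\begin{equation}\label{eq:decay}
\|G_{i\lambda}u\|_T\le C\lambda^{-2}\|u'''\|_T .
\end{equation}
If $\sigma$ is a signal, projection on the modes gives the solution $w=\sum b_n\phi_n\,G_{i\lambda_n}J^2\sigma$ of~\eqref{eq:string}. By~\eqref{eq:decay} this series converges in $\operatorname{dom}A$, locally uniformly in $t$. So
\begin{equation}\label{eq:R}
\eta=RJ^2\sigma,\qquad Ru=\sum_n a_nG_{i\lambda_n}u,\qquad \|Ru\|_T\le C\|u'''\|_T\quad(u\in E^3).
\end{equation}
Uniqueness in Lemma~\ref{lem:G} gives $RV=VR$ on $E^3$.

The operator $R$ is determined by its restriction to $C_0^\infty(\R)$, hence by the response. Indeed, by cutting off and mollifying $u\in E^3$ we get $u_j\in C_0^\infty(\R)$ with $\|u_j'-u'\|_T\to0$ and $\|u_j'''\|_T$ bounded, for every $T$. Then $Ru_j\to Ru$, by dominated convergence in~\eqref{eq:R}.

\section{The identification problem}\label{sec:ident}

We compare $(P,M,c,b)$ with a second system, whose objects carry a tilde. The replacement of $(P,c)$ by $(\theta P,c/\theta)$ does not change~\eqref{eq:string}, so a constant factor in the traction is never identifiable.

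\begin{Theorem}\label{thm:main}
Let two systems have the same response, and let $b\neq0$ be not critical. Then $\tilde P=\theta P$ for a constant $\theta>0$. If moreover $P$ is not constant, then $\tilde M=M$ and
\begin{equation}\label{eq:measures}
\sum_n a_n\delta_{\lambda_n^2}=\sum_n\tilde a_n\delta_{\theta\tilde\lambda_n^2}.
\end{equation}
In this case, if $\tilde c=c$ and the tractions agree at one instant, the two systems coincide.
\end{Theorem}

No noncriticality is required of $\tilde b$. Conversely, by~\eqref{eq:R}, the conditions $\tilde P=\theta P$, $\tilde M=M$ and~\eqref{eq:measures} imply that the responses are equal. So, under its assumptions and for nonconstant $P$, the theorem lists all the information that the response contains.

We first reduce the theorem to a commutation problem. Then we prove some estimates on the level sets of a transfer function, and finally we solve the commutation problem.

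\subsection{Reduction to a commutation problem}

The following functions replace the exponentials of the time invariant theory. They are constructed in the Appendix.

\begin{Lemma}\label{lem:e}
There exist $\gamma_0>0$ and functions $e_k\in E$, holomorphic in $k$ for $\re k>\gamma_0$, with the following properties. The constants do not depend on $k$, $t$, $T$.
\begin{enumerate}
\item[(a)] The solutions $y\in E$ of $y=k^2Vy$ are the multiples of $e_k$.
\item[(b)] We have
\[
|e_k(t)|\asymp\|e_k\|_t\asymp\Big|\exp\Big(kL(t)+\int_0^t\alpha_k(s)\dd s\Big)\Big|,
\]
where $|\alpha_k(s)|\le C_1$, and $\alpha_k(s)$ is holomorphic in $k$ and real for real $k$.
\item[(c)] If $u\in E^1$ vanishes near $-\infty$, there is a number $\nu=\nu(k,T,u)$ such that $\|G_ku-\nu e_k\|_T\le C\|u'\|_T$.
\end{enumerate}
\end{Lemma}

In particular $e_k$ has no zeros. From (b), from $e_k=k^4V^2e_k$ and from~\eqref{eq:V} we see that $e_k\in E^3$ and
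\begin{equation}\label{eq:ek}
\|e_k'''\|_t\le C|k|^4|e_k(t)|,\qquad |e_k(s)|\le Ce^{-(r_0\re k-C_1)(t-s)}|e_k(t)|\quad(s\le t).
\end{equation}

\begin{Lemma}\label{lem:complete}
If $B$ is tame and $Be_k=0$ for all large real $k$, then $Bv=0$ for every $v\in E^3$ which vanishes near $-\infty$.
\end{Lemma}
\begin{proof}
By analyticity, $Be_k=0$ for $\re k>\gamma_0$. Let $u=V^{-1}v$ and fix $T$. By Lemma~\ref{lem:e}(c), $\|BG_ku\|_T$ is bounded for $\re k>\gamma_0$. It is also even in $k$ and bounded on vertical strips. By Liouville's theorem, the restriction of $BG_ku$ to $(-\infty,T]$ does not depend on $k$. The coefficient of $k^2$ is $BVu=Bv$.
\end{proof}

Since $G_{i\lambda}e_k=k^2(k^2+\lambda^2)^{-1}e_k$, we have
\begin{equation}\label{eq:H}
Re_k=H(k)e_k,\qquad H(k)=\sum_n\frac{a_nk^2}{k^2+\lambda_n^2}.
\end{equation}
The \emph{transfer function} $H$ is even, meromorphic and real on the real axis. Its residue at $i\lambda_n$ is $i\lambda_na_n/2$, so that $H$ is not constant when $b\ne0$. For $u\in E^3$ and $\re\kappa>0$ we also define
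\[
D_\kappa u=\sum_n\frac{a_n\lambda_n^2}{\kappa^2+\lambda_n^2}\,G_{i\lambda_n}u .
\]
Using $\lambda^2VG_{i\lambda}u=u-G_{i\lambda}u$ in each term, we get
\begin{equation}\label{eq:D}
(I-\kappa^2V)D_\kappa u=Ru-H(\kappa)u .
\end{equation}
Both numbers $|\kappa\pm i\lambda|$ are at least $\lambda\re\kappa/|\kappa|$, and one of them is at least $\lambda$. So~\eqref{eq:an}, \eqref{eq:decay} and Cauchy's estimate give
\begin{equation}\label{eq:poly}
|H(\kappa)|+|H'(\kappa)|\le C|\kappa|^3,\qquad \|D_\kappa u\|_T\le C|\kappa|\,\|u'''\|_T\qquad(\re\kappa\ge1).
\end{equation}

The commutation result is the following.

\begin{Theorem}\label{thm:commute}
Let $b\ne0$ be not critical and let $R\tilde V=\tilde VR$ on $E^3$. Then $\tilde P=\theta P$ for a constant $\theta>0$. If $P$ is not constant, then also $\tilde M=M$.
\end{Theorem}

This implies Theorem~\ref{thm:main}. Indeed, equal responses give $R=\tilde R$, and $\tilde R$ commutes with $\tilde V$. When $P$ is not constant we obtain $\tilde V=\theta V$, and then $Re_k=\tilde Re_k$ reads
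\[
H(k)=\sum_n\frac{\tilde a_nk^2}{k^2+\theta\tilde\lambda_n^2}.
\]
Comparison of poles and residues gives~\eqref{eq:measures}. If $\tilde c=c$ and $\theta=1$, this says that $\tilde b_n=b_n$ for every $n$.

\subsection{Some estimates}

In this subsection $b\neq0$. We measure the growth of $e_k$ at the two ends of the time axis. The holomorphic functions
\[
k\mapsto k+\frac1{L(T)}\int_0^T\alpha_k(s)\dd s,\qquad T\neq0,
\]
differ from $k$ by at most $C_0=C_1/r_0$. By Montel's theorem they have a limit $\chi_+$ along a sequence $T\to+\infty$ and a limit $\chi_-$ along a sequence $T\to-\infty$. We fix these limits and put
\[
\gamma=\gamma_0+4C_0+1,\qquad \Pi=\{\re k>\gamma\},\qquad \Pi'=\{\re k>\gamma+2C_0\}.
\]
On $\Pi$ we have
\[
|\chi_\pm(k)-k|\le C_0,\qquad |\chi_\pm'(k)-1|\le\tfrac14,\qquad \chi_\pm(\bar k)=\overline{\chi_\pm(k)} .
\]
So $\chi_+$ is injective on $\Pi$ and, by the contraction principle, its range contains the half plane $\re z>\gamma+C_0$. On this half plane we define $F=H\circ\chi_+^{-1}$.

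For $\kappa,k\in\Pi$ we write $\kappa\preceq k$ when
\[
\re\chi_+(\kappa)\le\re\chi_+(k)\quad\text{and}\quad\re\chi_-(\kappa)\ge\re\chi_-(k).
\]
This relation is closed, transitive and invariant under conjugation. Lemma~\ref{lem:e}(b) and the bounds on $\chi_\pm$ give
\begin{gather}
|e_\kappa|\le C|e_k|\ \text{on }\R\quad\Longrightarrow\quad\kappa\preceq k,\label{eq:dom}\\
\kappa\preceq k\quad\Longrightarrow\quad|\re(\kappa-k)|\le\min\{2C_0,\ |\kappa-k|/4\}.\label{eq:cone}
\end{gather}

The next lemma explains condition~\eqref{eq:critical}.

\begin{Lemma}\label{lem:periodic}
If $F$ has a nonzero imaginary period, then $b$ is critical.
\end{Lemma}
\begin{proof}
The function $F$ is bounded on closed vertical strips of its domain. So $H$ is bounded on a line $\re k=x$ contained in $\Pi'$ and, being even, on $\re k=-x$. Let
\[
g_n(k)=e^{(k-i\lambda_n)^2}\prod_\mu\Big(1+\frac{(k-i\lambda_n)^2}{(\mu-\lambda_n)^2}\Big),
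\]
where $\mu$ runs over the numbers $\pm\lambda_m$ different from $\lambda_n$. Since the numbers $\pm\lambda_m$ are separated, the product is bounded by $e^{C|k-i\lambda_n|}$, uniformly in $n$. The only possible pole of $Hg_n$ is $i\lambda_n$, with residue $i\lambda_na_n/2$. We integrate $Hg_n$ over the boundary of the strip $|\re k|\le x$. This is legitimate because $H$ is polynomially bounded on the horizontal segments midway between the points $\pm i\lambda_m$. We find that $\lambda_na_n$ is bounded.

Now let $i\vartheta$ be the period and let $F'(z_0)\neq0$. The points $k_j=\chi_+^{-1}(z_0+ij\vartheta)\in\Pi$ satisfy $|\im k_j|\to\infty$ and $|H'(k_j)|\ge\frac34|F'(z_0)|$. On the other hand,
\[
H'(k)=\sum_n\frac{\lambda_na_n}{2i}\Big(\frac1{(k-i\lambda_n)^2}-\frac1{(k+i\lambda_n)^2}\Big).
\]
If $\lambda_na_n\to0$, the separation of the $\lambda_n$ would give $H'(k_j)\to0$. So $\lambda_na_n\not\to0$, and we conclude by~\eqref{eq:an}.
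\end{proof}

We consider the analytic curve
\[
\mathcal Z=\{(\kappa,k)\in\Pi\times\Pi:\ H(\kappa)=H(k)\}.
\]
Each of its irreducible components is closed in $\Pi\times\Pi$ and is parametrized by a connected Riemann surface, its normalization. Neither $\kappa$ nor $k$ is constant on a component, because $H$ is not constant.

\begin{Lemma}\label{lem:curve}
Let $Z$ be an irreducible component of $\mathcal Z$, different from the diagonal, which contains a point with $k\in\Pi'$. If $\kappa\preceq k$ at every point of $Z$, then $b$ is critical.
\end{Lemma}
\begin{proof}
We think of a point $(\kappa,k)\in Z$ as a step from $k$ to $\kappa$.

\emph{All the steps have the same vertical direction.} On the normalization of $Z$, the function $\kappa-k$ is either a nonzero constant or an open map. By~\eqref{eq:cone} its range lies in a double cone which is not a neighborhood of $0$. So $\kappa-k$ never vanishes, and $\im(\kappa-k)$ is nonzero and has constant sign. The conjugate component $\bar Z=\{(\bar\kappa,\bar k):(\kappa,k)\in Z\}$ satisfies the same hypotheses, and its steps have the opposite direction.

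\emph{Most points admit a short step.} For $k\in\Pi'$ we put
\[
\rho(k)=\inf_{(\kappa,k)\in Z}|\kappa-k|,\qquad U(k)=\sup_{(\kappa,k)\in Z}\re\big[(\kappa-k)^{10}\big],
\]
with $\rho=+\infty$ and $U=-\infty$ if there is no step from $k$. When $|\re z|\le2C_0$ we have $\re z^{10}\le C-\frac12|z|^{10}$. Hence
\begin{equation}\label{eq:U}
U\le C-\tfrac12\rho^{10}.
\end{equation}
The same inequality and~\eqref{eq:cone} show that the points of $Z$ with $k$ in a compact subset of $\Pi'$ and $\re[(\kappa-k)^{10}]\ge-a$ form a compact set, for every $a$. So $U$ is upper semicontinuous, and the supremum is attained when it is finite.

Near a point of the normalization where $U(k_*)$ is attained, we choose a coordinate $s$ such that $k=k_*+s^j$. The mean of $\re[(\kappa-k)^{10}]$ over a small circle $|s|=\varepsilon$ is $U(k_*)$, and it does not exceed the mean of $U$ over $|k-k_*|=\varepsilon^j$. Thus $U$ is subharmonic and bounded above in $\Pi'$, and $U\not\equiv-\infty$.

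Let $\Sigma\subset\Pi'$ be a closed vertical strip of finite width larger than $4C_0$. We take a point to the right of $\Sigma$ where $U$ is finite. This value of $U$ is at most the Poisson integral of $U$ on any vertical line of $\Sigma$. Integrating over these lines and using~\eqref{eq:U}, we get
\[
\iint_\Sigma\rho(k)^{10}\,|k|^{-2}<+\infty
\]
(integrals are with respect to area). Let $X=\{k\in\Sigma:\rho(k)>|k|\}$. By~\eqref{eq:poly},
\[
\iint_X|H'|^2\le C\iint_X|k|^6\le C\iint_\Sigma\rho^{10}|k|^{-4}<+\infty .
\]
By the area formula, for almost every $\zeta\in\mathbb C$ the set $H^{-1}(\zeta)\cap X$ is finite. For almost every $\zeta$, the set $H^{-1}(\zeta)\cap\Sigma$ also avoids the null set $\{\rho=+\infty\}$. The same holds for $\bar Z$. Since $H$ is open, there is $k_0\in\Sigma$, at distance more than $2C_0$ from $\partial\Sigma$, such that $\zeta=H(k_0)$ has these properties for both $Z$ and $\bar Z$.

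\emph{The steps preserve $\re\chi_+$.} The harmonic function $\re(\chi_+(\kappa)-\chi_+(k))$ is nonpositive on the normalization of $Z$. Suppose that it is not identically zero. Then it is strictly negative on $Z$, and on $\bar Z$.

We construct a sequence starting from $k_0$. Given $k_j$, we use that one of $Z$, $\bar Z$ whose steps go down if $\im k_j\ge0$, and the other one otherwise. We let $k_{j+1}$ be the end of a shortest step from $k_j$. By induction $H(k_j)=\zeta$ and $k_j\preceq k_0$. So $k_j\in\Sigma$ by~\eqref{eq:cone}, and the construction never stops.

The numbers $\re\chi_+(k_j)$ are strictly decreasing. Hence the $k_j$ are distinct zeros of $H-\zeta$ in $\Sigma$, and $|\im k_j|\to\infty$. By the choice of $\zeta$, for large $j$ we have
\[
|k_{j+1}-k_j|\le|k_j|\le2|\im k_j| .
\]
The step is directed towards the real axis, so $|\im k_{j+1}|\le|\im k_j|$ for all large $j$. This is a contradiction.

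Consequently $\chi_+(\kappa)-\chi_+(k)$ is an imaginary constant $i\vartheta$ on $Z$, and $\vartheta\ne0$ because $\chi_+$ is injective. Then $F(z+i\vartheta)=F(z)$ on a nonempty open set, hence everywhere, and Lemma~\ref{lem:periodic} applies.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:commute}}

We put $u_k=\tilde Ve_k\in E^3$. The commutation, together with~\eqref{eq:V} and~\eqref{eq:ek}, gives
\begin{equation}\label{eq:uk}
Ru_k=H(k)u_k,\qquad \|u_k'''\|_t\le C|k|^4|e_k(t)| .
\end{equation}
The eigenspace of $R$ which contains $u_k$ also contains every $e_\kappa$ with $H(\kappa)=H(k)$, so it may be infinite dimensional. In the first two steps we prove that $u_k$ is nevertheless a multiple of $e_k$.

\paragraph{Step 1: if $(\kappa,k)\in\mathcal Z$, $k\in\Pi'$ and $\kappa\ne k$, then $D_\kappa u_k=0$.}
The function $\Phi(\kappa,k)=(D_\kappa u_k)(0)/e_\kappa(0)$ is holomorphic in $\Pi\times\Pi$. By~\eqref{eq:D}, \eqref{eq:uk} and Lemma~\ref{lem:e}(a),
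\begin{equation}\label{eq:Phi}
D_\kappa u_k=\Phi(\kappa,k)\,e_\kappa\qquad\text{on }\mathcal Z .
\end{equation}
By~\eqref{eq:poly} and~\eqref{eq:uk}, $|D_\kappa u_k|\le C|\kappa||k|^4|e_k|$ on $\R$. So~\eqref{eq:dom} gives $\kappa\preceq k$ at the points of $\mathcal Z$ where $\Phi\neq0$.

Suppose that $\Phi\ne0$ at the point in the statement, and let $Z$ be a component through it. Then $\Phi\ne0$ on a dense subset of $Z$, so that $\kappa\preceq k$ on all of $Z$. By Lemma~\ref{lem:curve} the source is critical, contrary to the assumption.

\paragraph{Step 2: $\tilde Ve_k=\mu(k)e_k$ for large real $k$.}
Let $\omega'=\omega+r_1(\gamma+2)$. We fix a real $k\in\Pi'$ with $r_0k-C_1>\omega'$ and we put $\zeta=H(k)$. After excluding countably many $k$, we may assume that the zeros of $\zeta-H$ in $\Pi$ are simple and that $H(x)$ does not tend to $\zeta$ as $x\to+\infty$. In particular $\mt(\zeta-H)=0$.

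A direct computation gives
\[
D_\kappa e_k=k^2\,\frac{H(k)-H(\kappa)}{k^2-\kappa^2}\,e_k\quad(\kappa\ne k),\qquad D_ke_k=\frac k2H'(k)e_k\neq0 .
\]
By~\eqref{eq:Phi} we can choose $\mu$ so that $u=u_k-\mu e_k$ satisfies $D_ku=0$. Then, by Step~1, $D_\kappa u=0$ at \emph{every} zero $\kappa\in\Pi$ of $\zeta-H$.

The function $\kappa\mapsto D_\kappa u$ is holomorphic with values in the Banach space of the continuous functions $y$ with $\sup|y/e_k|<+\infty$. Hence so is
\[
y_\kappa=\frac{D_\kappa u}{\zeta-H(\kappa)},\qquad\kappa\in\Pi .
\]
Since $Ru=\zeta u$, formula~\eqref{eq:D} gives $(I-\kappa^2V)y_\kappa=u$. By~\eqref{eq:ek} and the choice of $k$ we have $y_\kappa\in E_{\omega'}$ and $u\in JE_{\omega'}$. So Lemma~\ref{lem:G} shows that $y_\kappa=G_\kappa u$ for $\gamma<\re\kappa<\gamma+2$.

Fix $t$. The even function $f(\kappa)=(G_\kappa u)(t)$ is holomorphic and bounded for $|\re\kappa|<\gamma+2$, and $y_{\pm\kappa}(t)$ extends it to an entire function. In $\Pi$, the product $(\zeta-H)f=(D_\kappa u)(t)$ is polynomially bounded. By Lemma~\ref{lem:liouville}, with $\gamma+1$ in place of $\gamma$, the function $f$ is constant. Its coefficient of $\kappa^2$ is $(Vu)(t)$. So $Vu=0$ and $u=0$. The excluded values of $k$ are recovered by continuity.

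\paragraph{Step 3: the traction.}
We define $m$ by $I+m*=(I+\Gamma*)(I+\tilde M*)$. This kernel is continuous on $[0,+\infty)$ and integrable against $e^{-\omega t}$. We have $\tilde V=K(I+m*)\tilde P$ and $e_k=k^2K(Pe_k)$. Since $K$ is injective, Step~2 gives
\begin{equation}\label{eq:m}
\tilde Pe_k+m*(\tilde Pe_k)=k^2\mu(k)\,Pe_k .
\end{equation}
We evaluate at $t$, divide by $P(t)e_k(t)$ and let $k\to+\infty$. By~\eqref{eq:ek} and dominated convergence, the term containing $m$ tends to zero. So $\tilde P(t)/P(t)=\lim k^2\mu(k)$ is a constant $\theta$.

\paragraph{Step 4: the memory.}
Now~\eqref{eq:m} reads $m*(Pe_k)=\mu_1Pe_k$, with $\mu_1=k^2\mu(k)/\theta-1$. We apply $k^2K$, which commutes with convolutions, and we get $m*e_k=\mu_1e_k$. So the tame operator $v\mapsto m*(Pv)-P\,(m*v)$ annihilates $e_k$ for large real $k$. By Lemma~\ref{lem:complete} it annihilates $C_0^\infty(\R)$, which means that
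\[
m(s)\,\big(P(t-s)-P(t)\big)=0\qquad(t\in\R,\ s>0).
\]
If $m\not\equiv0$, the periods of $P$ fill an interval and $P$ is constant. Otherwise $\tilde M=M$. This proves Theorem~\ref{thm:commute}, and with it Theorem~\ref{thm:main}.\qed

\section{Two cases of nonuniqueness}\label{sec:examples}

\begin{Remark}\label{rem:constant}
The conclusion on the memory is false for constant traction. Let $P=\tilde P=1$, $c=\tilde c=1$ and
\[
M=0,\quad b=\tfrac58\sin\xi+\tfrac18\sin3\xi;\qquad
\tilde M=-\tfrac{15}{4\sqrt6}\sin(\sqrt6\,t),\quad \tilde b=\tfrac12\sin2\xi .
\]
Neither source is critical. The two responses are convolutions, and the Laplace transforms of their kernels are the two sides of the identity
\[
\frac{5/8}{z^2+1}+\frac{3/8}{z^2+9}=\Big(z^2+4-\frac{15}{z^2+6}\Big)^{-1}.
\]
\end{Remark}

For critical sources even the conclusion on the traction can fail. This happens in an elastic string whose coefficient $c$ copies the profile of a periodic traction.

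\begin{Theorem}\label{thm:invisible}
Let $P\in C^1(\R)$ be positive, even and $\tau$-periodic, with $\int_0^\tau P=\pi/2$. For $0\le x\le2\tau$ put
\[
\xi(x)=\int_0^xP(s)\dd s,\qquad c(\xi(x))=P(x),\qquad b(\xi(x))=P(0)\min\{x,2\tau-x\}.
\]
For every $t_*\in\R$, the response of the system $(P(\cdot+t_*),0,c,b)$ is
\begin{equation}\label{eq:invisible}
\eta(t)=u(t)+2\sum_{j\ge1}(-1)^ju\big(t-(2j-1)\tau\big),\qquad u=J^2\sigma .
\end{equation}
\end{Theorem}

Formula~\eqref{eq:invisible} depends only on $\tau$. So all these systems have the same response as a homogeneous string under constant traction. By varying $t_*$ we see that the traction is not identifiable here even if $M$, $c$ and $b$ are known.

\begin{proof}
For real $k>0$ we have $H(k)=g_\xi(0)$, where $g=k^2(k^2-A)^{-1}b$. In the variable $x$ the operator $A$ is $P(x)^{-1}\partial_x^2$, so that $g_{xx}=k^2P(g-b)$. The problem is symmetric about $x=\tau$, hence $g_x(\tau)=0$. Let $s_k$ solve
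\begin{equation}\label{eq:hill}
y''=k^2Py
\end{equation}
with $s_k(0)=0$, $s_k'(0)=1$. On $[0,\tau]$ we find $g=P(0)\big(x-s_k(x)/s_k'(\tau)\big)$, and so
\[
H(k)=1-1/s_k'(\tau).
\]
Since $P$ is even, the monodromy matrix of~\eqref{eq:hill} has equal diagonal entries~\cite[Ch.~1]{MW}. Its trace is $2s_k'(\tau)$ and its determinant is $1$. Therefore every solution satisfies
\[
y(t+\tau)+y(t-\tau)=2s_k'(\tau)y(t).
\]
As $M=0$, the function $e_k$ is a translate of a solution of~\eqref{eq:hill}, and it satisfies the same identity.

Let $S$ be the delay by $\tau$ and $B=(I+S^2)(I-R)-2S$. We have shown that $Be_k=0$ for large real $k$. By~\eqref{eq:V} and~\eqref{eq:R} the operator $BV^2$ is tame, and $B$ commutes with $V$ because the traction is $\tau$-periodic. Lemma~\ref{lem:complete} gives $V^2Bu=0$, so $Bu=0$. Solving for $Ru$ we obtain~\eqref{eq:invisible}.
\end{proof}

\section{Other experiments}\label{sec:other}

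\subsection{Excitation from the boundary}

If the string is moved at the observed end, the coefficient $c$ is determined too.

\begin{Corollary}
Consider~\eqref{eq:string} with $b=0$, $w(0,t)=f(t)$ and $w(\pi,t)=0$. Let $P$ be not constant, and let $(P,M,c)$ and $(\tilde P,\tilde M,\tilde c)$ give the same map $C_0^\infty(\R)\ni f\mapsto w_\xi(0,\cdot)$. Then $(\tilde P,\tilde M,\tilde c)=(\theta P,M,c/\theta)$ for a constant $\theta>0$.
\end{Corollary}
\begin{proof}
For $k\ge0$ let $\psi_k$ solve $(c\psi')'=k^2\psi$, $\psi(0)=1$, $\psi(\pi)=0$. The function $w-\psi_0f$ solves~\eqref{eq:string} with source $\psi_0$, signal $-f''$ and homogeneous boundary conditions. So the given map is $\psi_0'(0)I-R$, where $R$ corresponds to the source $\psi_0$. This source is not critical, since $\psi_0\notin H^1_0$.

The difference $R-\tilde R$ is a multiple of the identity, so $R$ commutes with $\tilde V$. Theorem~\ref{thm:commute} gives $\tilde P=\theta P$ and $\tilde M=M$. After rescaling $(\tilde P,\tilde c)$ we may assume $\theta=1$. We apply the two maps to $e_k$ and use $\psi_0'(0)-H(k)=\psi_k'(0)$. This gives $\psi_k'(0)=\tilde\psi_k'(0)$ for large $k$, and by analyticity for all $k>0$.

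Since $\psi_k'(0)\sim-k/\sqrt{c(0)}$ as $k\to+\infty$, we get $c(0)=\tilde c(0)$. Put $x=\int_0^\xi c^{-1}$. Then $-1/(c(0)\psi_k'(0))$ is the Weyl function of the Krein string with length $\int_0^\pi c^{-1}$ and mass function $x\mapsto\xi$. By Krein's uniqueness theorem~\cite{KW}, the Weyl function determines the length and the mass function. Hence it determines $c=\mathrm d\xi/\mathrm dx$.
\end{proof}

\subsection{A universal signal}

Tractions produced by several rotating shafts are almost periodic (in the sense of Bohr). For these tractions one experiment on $t>0$ can replace the response. The device of packing many experiments in one input is known, see for example~\cite{FK}.

\begin{Corollary}
There is a smooth, unbounded signal $\sigma^*$, supported in $t>0$, with the following property. If two systems with almost periodic tractions have the same output for $\sigma^*$ on $(0,+\infty)$, then they have the same response. So Theorem~\ref{thm:main} applies to them when $b\ne0$ is not critical.
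\end{Corollary}
\begin{proof}
We choose real $\varphi_j\in C_0^\infty(-j,j)$ with $|\varphi_j'|\le j$, such that every real $\varphi\in C_0^\infty(\R)$ is the $C^1$ limit of a subsequence with uniformly bounded supports. With $N_j=4^jj!$ we put
\[
\sigma^*(t)=\sum_{j\ge1}\sum_{n=1}^je^{(nN_j)^2}\varphi_j(t-nN_j).
\]
The translates of the pair $(P,\tilde P)$ form a totally bounded set for the uniform norm. By the pigeonhole principle there are $t_j\in\{N_j,2N_j,\dots,jN_j\}$ such that $P(\cdot+t_j)\to P$ and $\tilde P(\cdot+t_j)\to\tilde P$ uniformly. The two systems with these translated tractions have equal outputs for the signal $\sigma_j=e^{-t_j^2}\sigma^*(\cdot+t_j)$.

Fix $T$ and let $j$ be large. The pulses centered after $t_j$ do not contribute to $\sigma_j$ on $(-\infty,T]$. At most $j^2$ pulses are centered before $t_j$, at a distance of at least $N_j/2$. Hence
\[
\|\sigma_j'-\varphi_j'\|_T\le j^3e^{\omega(T+j)}e^{-(t_j-\omega)N_j/2}\longrightarrow0 .
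\]
The constants in~\eqref{eq:decay} and~\eqref{eq:R} are the same for all the translates of a traction. So, along a subsequence with $\varphi_j\to\varphi$, the difference of the outputs of the translated systems for the signal $\varphi$ tends to zero locally uniformly. For this fixed signal, each mode depends continuously on the traction, by Gronwall's inequality. Dominated convergence in~\eqref{eq:R} gives $RJ^2\varphi=\tilde RJ^2\varphi$.
\end{proof}

\subsection{Source identification from one signal}

Finally we return to the problem of~\cite{P13}, where only $b$ is unknown. That paper observes that the one-signal algorithm of~\cite{Y} does not seem to extend to variable traction. We show that uniqueness does extend. It holds for every source, critical or not, after one travel time, and the signal may vanish to infinite order when it starts.

\begin{Theorem}
Let $P$, $M$, $c$ be given, let $\sigma\not\equiv0$ be a signal and let $t_0=\inf\operatorname{supp}\sigma$. If
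\[
\int_{t_0}^T\sqrt{P(t)}\dd t\ \ge\ \ell=\int_0^\pi\frac{\mathrm d\xi}{\sqrt{c(\xi)}},
\]
then the restriction of $\eta$ to $[t_0,T]$ determines $b$.
\end{Theorem}
\begin{proof}
By linearity it is sufficient to exclude that $\eta=0$ on $[t_0,T]$ with $b\neq0$. Suppose that this happens, and let $d=-\mt(H)\ge0$. By~\eqref{eq:PL}, applied to $H/\kappa^3$, the function $g=e^{d\kappa}H$ is $O(|\kappa|^3)$ for $\re\kappa\ge\gamma$. Its mean type is zero.

First we show that $d<\ell$. Let $v$ solve $v_{ss}=Av$, $v(0)=0$, $v_s(0)=b$. The odd function $v_\xi(0,s)$ has Laplace transform $H(\kappa)/\kappa^2$, so it vanishes on $(-d,d)$ by the Paley--Wiener theorem. If $d\ge\ell$, the classical sidewise energy estimate gives $v=0$ for $|s|<\int_\xi^\pi c^{-1/2}$, and then $b=0$.

Let $u=J^2\sigma$. By~\eqref{eq:D} and uniqueness for Volterra equations,
\[
H(\kappa)G_\kappa u=-D_\kappa u\qquad\text{on }(-\infty,T].
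\]
By Lemma~\ref{lem:e}(c) we can write $G_\kappa u=z_\kappa+\nu e_\kappa$ with $\|z_\kappa\|_T\le C$. Then~\eqref{eq:poly} gives $|H(\kappa)\nu e_\kappa(T)|\le C|\kappa|^3$.

Fix $t\in[t_0,T]$ with $L(T)-L(t)\ge d$. By Lemma~\ref{lem:e}(b) we have $|e_\kappa(t)|\le Ce^{-d\re\kappa}|e_\kappa(T)|$. So $|g(\kappa)(G_\kappa u)(t)|\le C|\kappa|^3$ for $\re\kappa\ge\gamma$. By Lemma~\ref{lem:liouville}, $(G_\kappa u)(t)$ does not depend on $\kappa$, and therefore $(Vu)(t)=0$. Since $d<\ell$, this holds in a right neighborhood of $t_0$. Then $u$ and $\sigma$ vanish there, which contradicts the definition of $t_0$.
\end{proof}

\begin{Remark}
The identification results above concern uniqueness; no stability estimate is claimed. The proof of Theorem~\ref{thm:main} uses both ends of the time axis, through $\chi_+$ and $\chi_-$, and it does not cover data on a bounded interval. We have also not determined which critical sources, besides those of Theorem~\ref{thm:invisible}, actually lead to nonuniqueness.
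\end{Remark}

\section{Appendix: the proofs of Lemmas~\ref{lem:G} and~\ref{lem:e}}

We write~\eqref{eq:mode} as a first order system. Let $k\ne0$ and $v=(y-u)'$. Equation~\eqref{eq:mode} means that $(I+\Gamma*)v'=k^2Py$. An integration by parts gives $\Gamma*v'=\mathcal Gv$, where $\mathcal Gv=\Gamma(0)v+\Gamma'*v$. In terms of
\[
p=ry+v/k,\qquad q=ry-v/k,\qquad x=(p,q),
\]
we get
\begin{equation}\label{eq:system}
p'=krp+f_1,\qquad q'=-krq+f_2,\qquad f_j=B_jx+ru',
\end{equation}
where
\[
B_1x=\frac{r'}{2r}(p+q)-\frac12\mathcal G(p-q),\qquad B_2x=\frac{r'}{2r}(p+q)+\frac12\mathcal G(p-q).
\]
Conversely, let $p,q\in E$ solve~\eqref{eq:system}. By adding and subtracting the two equations we see that $y=(p+q)/(2r)$ solves~\eqref{eq:mode}. The equivalence also holds on any half line $(-\infty,T]$.

The operators $B_j$ do not depend on $k$. With the maximum norm on pairs, there is $\beta\ge1$ such that $\|B_jx\|_T\le\beta\|x\|_T$ for all $T$ and all sufficiently large $\omega$. \emph{We fix such an $\omega$, with $\omega\ge2\beta$.}

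\paragraph{Proof of Lemma~\ref{lem:G}.}
Since $\omega'>r_1|\re k|$, in $E_{\omega'}$ system~\eqref{eq:system} is equivalent to
\[
p(t)=\int_{-\infty}^te^{k(L(t)-L(s))}f_1(s)\dd s,\qquad q(t)=\int_{-\infty}^te^{-k(L(t)-L(s))}f_2(s)\dd s .
\]
Both integral operators are tame in $E_{\omega'}$, with constant $(\omega'-r_1|\re k|)^{-1}\le1/(2\beta)$. The Neumann series gives a unique solution, which is holomorphic in $k$ and satisfies $\|x\|_T\le r_1\|u'\|_T$. The case $k=0$ of~\eqref{eq:mode} is trivial. Evenness follows from uniqueness, and the expansion at $k=0$ follows by iterating~\eqref{eq:mode}.\qed

\paragraph{Proof of Lemma~\ref{lem:e}.}
We use the Lyapunov--Perron method. Let $\re k>\gamma_0=(\omega+4\beta)/r_0$. The solutions of~\eqref{eq:system} of class $E$ on $(-\infty,T]$ with $p(T)=a$ are the solutions of
\begin{align*}
p(t)&=ae^{-k(L(T)-L(t))}-\int_t^Te^{-k(L(s)-L(t))}f_1(s)\dd s,\\
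q(t)&=\int_{-\infty}^te^{-k(L(t)-L(s))}f_2(s)\dd s .
\end{align*}
By dominated convergence, both integral operators preserve the condition $o(e^{\omega t})$. For the norm $\|\cdot\|_T$ they are bounded by $(r_0\re k-\omega)^{-1}\le1/(4\beta)$. So for every $a$ there is a unique solution. It is holomorphic in $k$, and
\begin{equation}\label{eq:LP}
\|x\|_T\le\tfrac43|a|+r_1\|u'\|_T;\qquad |q(T)|\le\tfrac13|a|\quad\text{if }u=0 .
\end{equation}

We take $u=0$, $T=0$, $a=1$, and we continue the solution to $t>0$ by solving a Volterra equation. We call it $x_k=(p_k,q_k)$ and put $e_k=(p_k+q_k)/(2r)$. It is holomorphic in $k$ and real for real $k$. Estimate~\eqref{eq:LP} applies to its restriction to every half line:
\begin{equation}\label{eq:conefinal}
\|x_k\|_t\le\tfrac43|p_k(t)|,\qquad |q_k(t)|\le\tfrac13|p_k(t)|\qquad(t\in\R).
\end{equation}
If $p_k(t)=0$ for some $t$, then $x_k$ vanishes up to time $t$, hence everywhere by forward uniqueness. This is impossible, since $p_k(0)=1$. So we can define $\alpha_k=B_1x_k/p_k$. We have $|\alpha_k|\le C_1=2\beta$ and
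\[
p_k(t)=\exp\Big(kL(t)+\int_0^t\alpha_k(s)\dd s\Big).
\]
Together with~\eqref{eq:conefinal}, this proves (b).

By uniqueness, a solution of class $E$ of the homogeneous system on $(-\infty,T]$ equals $(p(T)/p_k(T))\,x_k$ there. This proves (a).

To prove (c), we subtract from the solution of~\eqref{eq:system} which corresponds to $G_ku$ the multiple of $x_k$ which makes $p(T)=0$. Then we apply~\eqref{eq:LP} with $a=0$.\qed

\end{document}
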